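\documentclass[conference,letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Tcut}{T_{\mathrm{cut}}}

\title{The Finite Block Length Redundancy of\\ Broadcasting Compatible Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder observes $n$ i.i.d.\ copies of a finite source
$(X_1,\dots,X_r)$ and sends one fixed length message to $r\ge2$
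decoders. Decoder $j$ holds $X_j^n$ and wants a letterwise function of
the whole source. If the functions are compatible in the sense of Ravi
and Dey, the cut-set rate is achievable in the limit. We ask how many
bits beyond the cut-set bound are needed at a given block length. For
each fixed source with compatible functions, we prove that this
redundancy is bounded in $n$, uniformly over error probabilities in
$[0,1/2]$. We also find its worst case size under zero error. Let the
side information alphabets have at most $m$ letters, let each letter
leave at most $k$ candidates for the demand, where $2\le k\le m$, and put
$\gamma=2+\log_k m$. Whenever $nk\ge\max\{r,\gamma\}$, the worst
compatible network needs
\[
 n\log k+(1-2^{1-r})\log\gamma\pm O(\log r)
\]
bits. In particular, for $3\le k\le m\le k^{k-2}$, the largest chromatic
number of a compatible modified rook's graph on an $m\times m$ board with
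clique number at most $k$ is $\Theta(k\sqrt{\log m/\log k})$.
\end{abstract}

\section{Introduction}

In the broadcast function network of Ravi and Dey~\cite{RD}, an encoder
knows two correlated sequences $X^n$ and $Y^n$ and sends a common message
to two decoders. One decoder holds $X^n$ and wants $Z_1=f(X,Y)$ for every
letter. The other holds $Y^n$ and wants $Z_2=g(X,Y)$. The functions are
\emph{compatible} if there is a single function $Z$ which, given the side
information of either decoder, is equivalent to that decoder's demand.
This is always so when $f=g$.

For compatible functions the optimal \emph{rate} is understood. The
cut-set rate $\max\{H(Z_1|X),H(Z_2|Y)\}$ is achievable with vanishing
error~\cite{RD}, and with zero error under variable length
coding~\cite{RD2}. Sun and Jafar~\cite{SJ} observed that these two
criteria agree for arbitrary demands, because the encoder can foresee an
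error and send the block uncoded. Compatible demands with more decoders
are treated in~\cite{MKD}. These rate results leave a term $o(n)$ in the
message length undetermined. Moreover, a fixed length code has no room
for an occasional uncoded block.

We ask for the \emph{redundancy}, the number of bits by which the best
fixed length code exceeds what the most demanding decoder would need on
its own. For complementary delivery, where $Z_1=Y$ and $Z_2=X$, the zero
error redundancy is exactly $0$ by K\"onig's edge coloring theorem.
Compatible functions behave like complementary delivery at the level of
rates, so it is natural to ask how much of K\"onig's theorem holds for
them. A standard covering argument bounds their redundancy by
$\log n+O(1)$ bits (Remark~\ref{rem:cover}).

We show that the $\log n$ can be removed, for any number $r$ of decoders.
The remaining constant depends on the source, and this dependence does
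not disappear as $n$ grows. Fix $r$ and the number $k\ge2$ of candidates
per letter, and let the side information alphabets have $m$ letters. Then
for all large $n$ the worst case zero error redundancy is
\[
 (1-2^{1-r})\log\log m+O(1).
\]
The coefficient is $1/2$ for two decoders, $3/4$ for three and $7/8$ for
four. The codes and the converse produce this coefficient through two
separate recursions on the number of decoders.

The closest earlier results come from other areas. In Kolmogorov
complexity, Muchnik~\cite{Muchnik} showed that one program can compute a
string from either of two conditions with logarithmic overhead.
Gorbunov~\cite{Gorbunov} showed that for very long conditions the program
may have to be nearly twice as long. Yeo~\cite{Yeo} proved that cuckoo
hashing of $K$ items with failure probability $\delta$ has optimal query
cost $\Theta(1+\sqrt{\log(1/\delta)/\log K})$. This is the same square
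root as in our two decoder case. That result concerns the placement of
one set by random hash functions. Here $r$ decoders with different sets
must make consistent placements, and the converse has to cover all codes
for an i.i.d.\ source.

Our codes use the quorum idea of Upfal and Wigderson~\cite{UW}, a form of
which also appears in~\cite{Muchnik}. They also use the stash of Kirsch,
Mitzenmacher and Wieder~\cite{KMW}, and an expansion estimate of the kind
found in~\cite{Yeo}. One step of the converse, Lemma~\ref{lem:star}, is a
counting argument familiar from perfect hash families~\cite{BW}. To our
knowledge, the two recursions and the resulting redundancy formula are
new.

Section~\ref{sec:problem} sets up the model and describes the hard
source. The theorems are stated in Section~\ref{sec:results} and proved
in Section~\ref{sec:proofs}.

\section{Problem formulation and definitions}
\label{sec:problem}

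\subsection{Problem formulation}

Logarithms are to base $2$ unless a base is shown, and
$[t]=\{1,\dots,t\}$. A \emph{network} with $r\ge2$ decoders consists of a
random vector $S=(X_1,\dots,X_r)$ and demands $Z_j=f_j(S)$, $j\in[r]$.
Each $X_j$ takes values in an alphabet $\cX_j$ with $|\cX_j|\le m$. The
support $\cS$ of $S$ is arbitrary, and $S^n$ consists of $n$ i.i.d.\
copies of $S$. A code with $t$ messages is given by maps
\[
 \phi:\cS^n\to[t],\qquad
 \psi_j:[t]\times\cX_j^n\to\cZ_j^n\quad(j\in[r]).
\]
Decoder $j$ errs if $\psi_j(\phi(S^n),X_j^n)\ne Z_j^n$.

Let $T(n,\epsilon)$ be the least $t$ for which there is a code in which
each decoder errs with probability at most $\epsilon$. Let
$T_j(n,\epsilon)$ be the least $t$ when this is required of decoder $j$
only. The cut-set bound at block length $n$ is
\[
 T(n,\epsilon)\ge\Tcut(n,\epsilon):=\max_j T_j(n,\epsilon),
\]
and the \emph{redundancy} is
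\[
 \Delta(n,\epsilon)=\log T(n,\epsilon)-\log\Tcut(n,\epsilon).
\]
It is measured in bits per block. The \emph{ambiguity} of the network is
the largest number of values that some $f_j$ takes on $\cS$ when $x_j$ is
fixed. If the ambiguity is $k$, then $\Tcut(n,0)=k^n$.

\begin{definition}
\label{def:compatible}
A network is \emph{compatible} if there is a function $Z=h(S)$ such that,
for every $j$ and all $s,s'\in\cS$ with the same $j$th coordinate,
\[
 f_j(s)=f_j(s')\iff h(s)=h(s').
\]
\end{definition}

In a compatible network, once $X_j^n$ is fixed, the possible values of
$Z_j^n$ correspond one to one with those of $Z^n$.

\subsection{Graph theoretic and combinatorial definitions}

Let $G(n)$ be the graph on $\cS^n$ in which two blocks are adjacent if
some decoder has the same side information but different demands on them.
As in~\cite{Wit}, zero error encoders are exactly the proper colorings,
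so $T(n,0)=\chi(G(n))$.

For $r=2$, $G(n)$ is the $n$ instance modified rook's graph of~\cite{RD},
and Definition~\ref{def:compatible} is the compatibility condition given
there. A clique of a rook's graph lies in one row or one column. Hence in
this case the ambiguity is the clique number of $G(1)$.

Our hard source is built from the following sets of words.

\begin{definition}
A \emph{star} is a set $\{y^0,y^1,\dots,y^b\}$, $b\ge0$, of distinct
words of equal length such that, at each position, at most one of
$y^1,\dots,y^b$ differs from $y^0$.
\end{definition}

Every set of one or two words is a star.

\begin{example}
\label{ex:hard}
Fix integers $k\ge2$, $w\ge1$ and $1\le\ell\le k-1$. Let $\cA$ be the
family of stars in $[k]^w$ with at most $\ell+1$ elements. Let
$(Y,V,A_2,\dots,A_r)$ be uniform over all tuples with $Y\in[k]^w$,
$V\in[k]$ and $Y\in A_j\in\cA$. Put
\begin{align*}
 X_1&=Y, & Z_1&=V,\\
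 X_j&=(V,A_j), & Z_j&=Y\qquad(2\le j\le r).
\end{align*}
This network is compatible with $Z=(Y,V)$, and its ambiguity is $k$.

A member of $\cA$ is specified by giving $y^0$ and saying, for each
position, which other word (if any) differs there and with what symbol.
So $|\cA|\le k^w(1+\ell(k-1))^w\le k^{3w}$, and
\begin{equation}
\label{eq:size}
 |\cX_j|\le k^{3w+1},\qquad |\cS|\le k^{w+1+3w(r-1)}<k^{3wr}.
\end{equation}
\end{example}

The simplest case is $k=2$, $\ell=1$. Decoder 1 then knows a $w$ bit
string $Y$ and wants a bit $V$. Every other decoder knows $V$ and at most
two candidates for $Y$, and wants $Y$.

\section{Main results}
\label{sec:results}

Throughout, $\theta_r=1-2^{1-r}$ and $1/0=\infty$. The first theorem
bounds the redundancy of every compatible network. It permits an
additional error probability $\delta$, which may be zero.

\begin{theorem}
\label{thm:upper}
The following hold for every compatible network.
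\begin{enumerate}[(i)]
\item Let $n\ge1$ and $\epsilon,\delta\in[0,1/2]$. Let
$K\ge\max\{\Tcut(n,\epsilon),r\}$ be an integer, and put
\begin{equation}
\label{eq:gamma}
 \gamma=2+\frac{\log\min\{m^n,1/\delta\}}{\log K}.
\end{equation}
If $\gamma\le K$, then
$T(n,\epsilon+\delta)\le640\,r^3\gamma^{\theta_r}K$.
\item If $H:=\max_jH(Z_j|X_j)>0$, then
\begin{multline*}
 \limsup_{n\to\infty}\ \sup_{0\le\epsilon\le1/2}\Delta(n,\epsilon)\\
 \le\theta_r\log\Big(2+\frac{\log m}{H}\Big)+3\log r+10.
\end{multline*}
\end{enumerate}
\end{theorem}

If $H=0$, no message is needed. So the redundancy of each compatible
network is bounded over all $n$ and all $\epsilon\le1/2$. Any expansion
of $\log\Tcut(n,\epsilon)$ up to $O(1)$ therefore holds for
$\log T(n,\epsilon)$ too, however fast $\epsilon$ decays with $n$.

The exponent $\theta_r$ cannot be lowered, even when the source is fixed
and $n$ tends to infinity.

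\begin{theorem}
\label{thm:lower}
For the network of Example~\ref{ex:hard}, if $w\le16n\ell$ and
$rw\le k^n$, then
\[
 T(n,0)\ge(w/16)^{\theta_r}\,k^n.
\]
\end{theorem}

For instance, when $k=2$ and $\ell=1$, any single decoder can be served
with $n$ bits. By \eqref{eq:size}, Theorem~\ref{thm:upper} applies with
$K=2^n$ and $\gamma\le6w$. The two theorems give, for all large $n$,
\[
 -4\le\log T(n,0)-n-\theta_r\log w\le3\log r+12.
\]

Together they also determine the worst case over all compatible networks,
both for zero error and for small error.

\begin{theorem}
\label{thm:worst}
Let $r\ge2$, $2\le k\le m$, $n\ge1$ and $\delta\in[0,1/2]$. Define
$\gamma$ by \eqref{eq:gamma} with $K=k^n$. Let $T^*$ be the maximum of
$T(n,\delta)$ over all compatible networks with $r$ decoders, alphabet
sizes at most $m$ and ambiguity at most $k$. If $nk\ge\max\{r,\gamma\}$,
then
\[
 -\log r-8\le\log\frac{T^*}{k^n}-\theta_r\log\gamma\le3\log r+10.
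\]
\end{theorem}

For $\delta=0$ we have $\gamma=2+\log_km$. For $\delta=2^{-nE}$ we have
$\gamma=2+\min\{E,\log m\}/\log k$, so the excess over $n\log k$ grows
like $\theta_r\log E$ until $E$ reaches $\log m$.

The case $r=2$, $n=1$, $\delta=0$ of Theorem~\ref{thm:worst} gives the
counterpart of K\"onig's theorem for compatible graphs.

\begin{corollary}
Let $3\le k\le m\le k^{k-2}$. Among compatible modified rook's graphs on
an $m\times m$ board with clique number at most $k$, the largest
chromatic number is $\Theta(k\sqrt{\log m/\log k})$, with absolute
implied constants.
\end{corollary}

We do not determine the term $O(\log r)$ in Theorem~\ref{thm:worst}, or
the worst case when $nk<\max\{r,\gamma\}$. The codes are obtained by a
probabilistic argument and are not explicit.

\section{Proofs of the results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{remark}
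\label{rem:cover}
We first note what the usual schemes give when each decoder has at most
$K$ candidates for $Z^n$. Random binning into $t$ bins bounds the
collision probability only by $K/t$, which does not give zero error
(compare Remark~1 of~\cite{RD}). Alternatively, attach to each message a
random ordering of the values of $Z^n$, and let each decoder output its
first candidate. A given message serves a given block with probability at
least $1/(rK)$, and there are at most $m^{rn}$ blocks. So any
$t>r^2nK\ln m$ suffices for zero error, as in the general comparison of
integral and fractional covers~\cite{Lovasz}. This costs $\log n+O(1)$
extra bits.
\end{remark}

We work with the sets of candidates directly. A \emph{list} is a subset
of a fixed finite set.

\begin{definition}
\label{def:solution}
An \emph{$r$-solution} for a family $\cL$ of lists assigns a set
$C_j(L,z)$ of colors to every $j\in[r]$, $L\in\cL$ and $z\in L$, so that
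\begin{enumerate}[(a)]
\item for fixed $j$ and $L$, the sets $C_j(L,z)$, $z\in L$, are pairwise
disjoint;
\item $\bigcap_{j}C_j(L_j,z)\ne\emptyset$ whenever $L_1,\dots,L_r\in\cL$
all contain $z$.
\end{enumerate}
\end{definition}

In the next two lemmas, $\cL$ is a family of lists of size at most $K$,
and $\mu$ is a probability distribution on $\cL$. The first lemma finds a
solution after a few elements of each list have been set aside.

\begin{lemma}
\label{lem:stash}
Let $r\ge2$ and $\gamma\ge1$, and let $s$ be an integer with
$1\le s\le\min\{\gamma,\sqrt K\}$. There are a subfamily $\cL'$ with
$\mu(\cL\setminus\cL')\le K^{-\gamma}$ and, for each $L\in\cL'$, a
\emph{stash} $B(L)\subseteq L$ with $|B(L)|\le s-1$, such that
$\{L\setminus B(L):L\in\cL'\}$ has an $r$-solution with at most
$160\,r^2K\gamma/s$ colors.
\end{lemma}

\begin{IEEEproof}
Put
\[
 d=1+\lceil2\gamma/s\rceil,\qquad D=rd+1,\qquad W=32rK.
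\]
Then $3\le d\le4\gamma/s$ and $D\le\frac54rd$. The colors are the
elements of $[D]\times[W]$, and there are
$DW\le40r^2dK\le160r^2K\gamma/s$ of them.

For each $i\in[D]$ and each element $z$, choose $g_i(z)\in[W]$ uniformly
and independently. For a set $B$, let
\[
 N(B)=\{(i,g_i(z)):i\in[D],\ z\in B\}.
\]
Call $B$ \emph{crowded} if $|N(B)|\le(D-d)|B|$. The empty set is crowded,
and so is the union of two disjoint crowded sets.

Fix $B$ with $|B|=u\in[K]$, and reveal its $Du$ pairs $(i,g_i(z))$ one at
a time. Given the past, each pair repeats an earlier one with probability
at most $u/W$. A crowded set has at least $du$ repeats. Therefore
\begin{align*}
 \Pr\{B\text{ is crowded}\}
 &\le\binom{Du}{du}\Big(\frac uW\Big)^{du}\\
 &\le\Big(\frac{eDu}{dW}\Big)^{du}\le\Big(\frac u{9K}\Big)^{du}.
\end{align*}
A list has at most $(eK/u)^u\le3^{-u}(9K/u)^u$ subsets of size $u$, and
$(u/9K)^u$ is decreasing for $1\le u\le K$. So the probability that a
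given list has a crowded subset of size at least $s$ is at most
\begin{align*}
 \sum_{u=s}^K3^{-u}\Big(\frac u{9K}\Big)^{(d-1)u}
 &\le\Big(\frac s{9K}\Big)^{(d-1)s}\\
 &\le K^{-(d-1)s/2}\le K^{-\gamma}.
\end{align*}
By averaging, we can fix the maps $g_i$ so that such lists have
$\mu$-measure at most $K^{-\gamma}$. Let $\cL'$ consist of the other
lists.

For $L\in\cL'$, let $B(L)$ be a largest crowded subset of $L$. Then
$|B(L)|\le s-1$. No nonempty subset of $L\setminus B(L)$ is crowded,
since it could otherwise be added to $B(L)$. Apply Hall's theorem to
$D-d$ copies of each $z\in L\setminus B(L)$. It gives each such $z$ a set
of $D-d$ colors from $N(\{z\})$, with disjoint sets for different $z$.
Use these sets for every $j$, so that (a) holds. The set $N(\{z\})$ has
$D$ elements and does not depend on the list. Any $r$ of its subsets of
size $D-d$ together omit at most $rd<D$ elements, so (b) holds.
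\end{IEEEproof}

If the true value lies in the stash of some decoder, the encoder can name
that decoder and the position in its stash. Only $r-1$ decoders then
remain to be served. This is the first recursion.

\begin{lemma}
\label{lem:recursion}
Let $r\ge1$ and $1\le\gamma\le K$. Some subfamily $\cL'$ with
$\mu(\cL\setminus\cL')\le(r-1)K^{-\gamma}$ has an $r$-solution with at
most $640\,r^3\gamma^{\theta_r}K$ colors.
\end{lemma}

\begin{IEEEproof}
For $r=1$, number the elements of each list, using $K$ colors. For
$r\ge2$, put
\[
 \sigma=\gamma^{2^{1-r}},\qquad s=\lceil\sigma/(2r)\rceil.
\]
Then $1\le s\le\sigma\le\sqrt\gamma\le\min\{\gamma,\sqrt K\}$. Apply both
Lemma~\ref{lem:stash} and the induction hypothesis to $\cL$, and let
$\cL'$ be the intersection of the two subfamilies. It satisfies
$\mu(\cL\setminus\cL')\le(r-1)K^{-\gamma}$.

For each $i\in[r]$, index the $(r-1)$-solution by the decoders $j\ne i$,
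and write its sets as $C_j^{i}(L,z)$. To the colors of
Lemma~\ref{lem:stash} we add all triples $(i,p,c)$, where $i\in[r]$,
$p\in[s-1]$ and $c$ is a color of the $(r-1)$-solution. For
$z\in L\in\cL'$, let $C_j(L,z)$ consist of
\begin{itemize}
\item the colors given to $z$ by Lemma~\ref{lem:stash}, if
$z\notin B(L)$;
\item all triples $(j,p,c)$, if $z$ is the $p$th element of $B(L)$;
\item in either case, all triples $(i,p,c)$ with $i\ne j$, $p\in[s-1]$
and $c\in C_j^{i}(L,z)$.
\end{itemize}

Property (a) holds for each of the three kinds of colors. For (b), let
$z\in L_1\cap\dots\cap L_r$. If $z$ lies in none of the $r$ stashes,
Lemma~\ref{lem:stash} gives a common color. If $z$ is the $p$th element
of $B(L_i)$, choose $c\in\bigcap_{j\ne i}C_j^{i}(L_j,z)$. Then $(i,p,c)$
is a common color.

Since $s-1<\sigma/(2r)\le s$, the number of colors is at most
\begin{multline*}
 \frac{160r^2K\gamma}{s}+r(s-1)\cdot640r^3\gamma^{\theta_{r-1}}K\\
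 \le320r^3K\Big(\frac\gamma\sigma+\sigma\gamma^{\theta_{r-1}}\Big).
\end{multline*}
Both terms in the last bracket equal $\gamma^{\theta_r}$.
\end{IEEEproof}

{\em Proof of part (i):}
For each $j$, take a code with $K$ messages in which decoder $j$ errs
with probability at most $\epsilon$. Given side information $\bx$, this
decoder has at most $K$ outputs. Those outputs which are possible values
of $Z_j^n$ given $\bx$ correspond, by compatibility, to a list $L_j(\bx)$
of values of $Z^n$. Thus $|L_j(\bx)|\le K$ and
\[
 \Pr\{Z^n\notin L_j(X_j^n)\}\le\epsilon.
\]
Let $\cL$ be the family of all these lists, so that $|\cL|\le rm^n$.
Apply Lemma~\ref{lem:recursion} with a distribution $\mu$ to be chosen
below.

The messages of the new code are the colors. Write $L_j=L_j(X_j^n)$, and
call decoder $j$ \emph{covered} if $Z^n\in L_j$ and $L_j\in\cL'$. If no
decoder is covered, the encoder sends any color. Otherwise it replaces
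the lists of the uncovered decoders by the list of a covered one, and
sends a color $c$ given by property (b) for $z=Z^n$. Decoder $j$ looks
for a $z\in L_j$ with $c\in C_j(L_j,z)$. If it is covered, then by (a) it
finds exactly $Z^n$, and hence $Z_j^n$. Its error probability is
therefore at most $\epsilon+\Pr\{L_j\notin\cL'\}$.

If $m^n\le1/\delta$, let $\mu$ be uniform on $\cL$. Since $K\ge r$,
\[
 \mu(\cL\setminus\cL')\le\frac{r-1}{K^2m^n}<\frac1{rm^n},
\]
so $\cL'=\cL$. If $m^n>1/\delta$, let $\mu$ be the average of the
distributions of $L_1,\dots,L_r$. Then
\[
 \Pr\{L_j\notin\cL'\}\le r\mu(\cL\setminus\cL')
 \le\frac{r(r-1)\delta}{K^2}\le\delta.
\]
In both cases each error probability is at most $\epsilon+\delta$.
\hfill$\blacksquare$

{\em Proof of part (ii):}
Let decoder $j$ attain $H$, and let $0<\eta<H$. With $t$ messages, this
decoder is correct with probability at most
\[
 \Pr\{p(Z_j^n|X_j^n)>2^{-n(H-\eta)}\}+t\,2^{-n(H-\eta)}.
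\]
The first term tends to $0$ by the law of large numbers. So for all large
$n$ and all $\epsilon\le1/2$ we have
$\Tcut(n,\epsilon)\ge\frac14 2^{n(H-\eta)}$. Take $K=\Tcut(n,\epsilon)$
and $\delta=0$. Then $\gamma\le2+(\log m)/(H-\eta)+o(1)$ uniformly in
$\epsilon$, and part (i) applies for all large $n$. The result follows on
letting $\eta\to0$, since $\log640<10$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $K=k^n$. A value $\by$ of $Y^n$ is a word with $n$ letters, each of
which has $w$ positions. The \emph{density} of a set of such words is its
size divided by $k^{nw}$. A \emph{box} is a Cartesian product of $n$
members of $\cA$. The side information of a decoder $j\ge2$ is thus a
pair $(\bv,\bA)$, where $\bv\in[k]^n$ and $\bA$ is a box containing
$\by$.

We first show that even a very sparse set has many words in one box.

\begin{lemma}
\label{lem:star}
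Let $b$ be an integer with $1\le b\le\min\{n\ell,w\}$. If no box contains
$b+1$ words of a set $F$, then $F$ has density at most $bK^{-w/(4b)}$.
\end{lemma}

\begin{IEEEproof}
We choose disjoint sets $I_1,\dots,I_b$ of positions, each of size at
least $nw/(4b)$, such that every letter meets at most $\ell$ of them. If
$b\le n$, give each set $\lfloor n/b\rfloor\ge n/(2b)$ whole letters. If
$b>n$, put $q=\lceil b/n\rceil$, so that $q\le\min\{\ell,w,2b/n\}$. In
each letter choose $q$ disjoint sets of
$\lfloor w/q\rfloor\ge w/(2q)\ge nw/(4b)$ positions, and keep $b$ of
these $nq$ sets.

Call $\by\in F$ \emph{$i$-isolated} if no other word of $F$ agrees with
it outside $I_i$. There are at most $k^{nw-|I_i|}$ such words, so they
have density at most $K^{-w/(4b)}$.

Suppose that $F$ has density greater than $bK^{-w/(4b)}$. Then some
$\by^0\in F$ is not $i$-isolated for any $i$. For each $i$, choose
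$\by^i\in F\setminus\{\by^0\}$ agreeing with $\by^0$ outside $I_i$. The
words $\by^0,\dots,\by^b$ are distinct. In any one letter, at most $\ell$
of them differ from $\by^0$, and they do so at disjoint sets of
positions. Their values in that letter therefore form a member of $\cA$.
So all $b+1$ words lie in one box, a contradiction.
\end{IEEEproof}

Now fix a zero error code with $t$ messages. If $t\ge wK$ there is nothing
to prove, so assume $t<wK\le K^2$. Given $\by$, a sequence $\bv$, and
boxes $\bA_2,\dots,\bA_j$ containing $\by$, consider the set of messages
that satisfy the first $j$ decoders:
\begin{equation}
\label{eq:Q}
\begin{split}
 \{c\in[t]:\ &\psi_1(c,\by)=\bv,\\
 &\psi_i(c,\bv,\bA_i)=\by\ \text{ for }2\le i\le j\}.
\end{split}
\end{equation}
This set is never empty. Indeed, adding any boxes $\bA_{j+1},\dots,\bA_r$
that contain $\by$ gives a source block of positive probability, and the
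message sent for that block belongs to \eqref{eq:Q}.

We choose the side information one decoder at a time so as to shrink this
set. The smaller the set is, the more words share it, and the more of
them the next decoder can be forced to distinguish. This gives the second
recursion,
\begin{equation}
\label{eq:a}
 a_1=t/K,\qquad a_{j+1}=16a_j^2/w.
\end{equation}

\begin{claim}
\label{claim:shrink}
For each $j\in[r]$ there is a set $F_j$ of density at least $1-(j-1)/r$
with the following property. For every $\by\in F_j$ one can choose
$\bv=\bv(\by)$ and boxes $\bA_2,\dots,\bA_j$ containing $\by$ so that the
set \eqref{eq:Q}, denoted by $Q_j(\by)$, has at most $a_j$ elements.
\end{claim}

\begin{IEEEproof}
For each $\by$, the map $\psi_1(\cdot,\by)$ divides the $t$ messages
among the $K$ values of $\bv$. Some value receives at most $t/K$ of them.
This proves the case $j=1$.

Assume the claim for some $j<r$, and fix the choices it provides. Since
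$F_j$ and the sets $Q_j(\by)$ are nonempty, $a_j\ge1$. Call $\by\in F_j$
\emph{bad} if every box $\bA$ containing $\by$ satisfies
\begin{equation}
\label{eq:bad}
 |\{c\in Q_j(\by):\psi_{j+1}(c,\bv(\by),\bA)=\by\}|>a_{j+1}.
\end{equation}
Let $F_{j+1}$ be the set of words of $F_j$ that are not bad. Each of them
has a suitable box $\bA_{j+1}$. It remains to show that the bad words
have density at most $1/r$.

Group the bad words according to the pair $(\bv(\by),Q_j(\by))$. The set
$[t]$ has at most $t^{\lfloor a_j\rfloor}$ nonempty subsets of size at
most $a_j$. Hence there are at most $Kt^{a_j}\le K^{3a_j}$ groups. Put
\[
 b=\lfloor w/(16a_j)\rfloor,
\]
so that $(b+1)a_{j+1}>a_j$.

No box contains $b+1$ words of one group. To see this, suppose that a box
$\bA$ did. Decoder $j+1$ would have the same side information $(\bv,\bA)$
for all these words. The $b+1$ sets in \eqref{eq:bad} would then be
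disjoint subsets of their common set $Q_j$. This would give
$|Q_j|>(b+1)a_{j+1}>a_j$, which is false.

If $b=0$, it follows that there are no bad words, since every word lies
in a box. If $b\ge1$, then $b\le w/16\le\min\{n\ell,w\}$. By
Lemma~\ref{lem:star}, each group has density at most
$bK^{-w/(4b)}\le bK^{-4a_j}$. So the bad words have density at most
\[
 K^{3a_j}\cdot bK^{-4a_j}\le\frac bK\le\frac wK\le\frac1r,
\]
as required.
\end{IEEEproof}

{\em Proof of Theorem~\ref{thm:lower}:}
By Claim~\ref{claim:shrink}, $F_r$ is nonempty. Since \eqref{eq:Q} is
never empty, $a_r\ge1$. By \eqref{eq:a}, the quantity $16a_j/w$ is
squared at each step. Therefore
\[
 \Big(\frac{16t}{wK}\Big)^{2^{r-1}}=\frac{16a_r}{w}\ge\frac{16}{w},
\]
which rearranges to $t\ge(w/16)^{\theta_r}K$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:worst}}

Since $k\ge2$, we have $k^n\ge nk\ge\max\{r,\gamma\}$. The upper bound is
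then Theorem~\ref{thm:upper}(i) with $\epsilon=0$ and $K=k^n$.

For the lower bound, suppose first that $\gamma<128r$. Let $V$ be uniform
on $[k]$. Let decoder 1 have constant side information, let the others
know $V$, and let all of them demand $V$. This network is compatible, and
decoder 1 needs at least $(1-\delta)k^n\ge k^n/2$ messages. Hence
\[
 \log(T^*/k^n)\ge-1\ge\theta_r\log\gamma-\log r-8.
\]

Now suppose that $\gamma\ge128r$. Take Example~\ref{ex:hard} with
$\ell=k-1$ and $w=\lfloor\gamma/(4r)\rfloor\ge\gamma/(8r)$. Then
$3wr\le3\gamma/4\le\gamma-2$, so \eqref{eq:gamma} gives
\[
 k^{3wrn}\le\min\{m^n,1/\delta\}.
\]
By \eqref{eq:size}, every alphabet has at most $m$ letters. Also, every
block in $\cS^n$ has probability greater than $k^{-3wrn}\ge\delta$. A
decoder with error probability at most $\delta$ therefore never errs, and
$T(n,\delta)=T(n,0)$.

Finally, $w\le\gamma\le nk\le16n\ell$ and $rw\le\gamma\le k^n$. So
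Theorem~\ref{thm:lower} applies, and
\[
 \log\frac{T^*}{k^n}\ge\theta_r\log\frac{\gamma}{128r}
 \ge\theta_r\log\gamma-\log r-7.
\]
This proves the theorem.
\hfill$\blacksquare$

\end{document}
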